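# Long-Run Feasibility of Gaussian Process Safety Filters Trained on Their Own Data: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter built from a Control Barrier Function (CBF) and a Gaussian Process (GP) model can be used only where its chance constraint is feasible. We ask whether the filter can enlarge this set using only inputs that it certifies, while leaving the reference controller alone wherever that controller is clearly safe. We assume a plant drawn from the GP prior, bounded inputs, and episodes whose sampled states have density bounded above and below on the feasible set. At a fixed confidence level, the answer depends on the state dimension $n$ and the smoothness $\nu>1$ of the Matérn kernel for the drift.

If $\nu\le n$, feasibility spreads under every certified controller, in time average, from any ball on which it persists with a margin. It fills the connected region where the limiting mean model is strictly feasible. A slight randomization makes it fill the corresponding region of the true plant.

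Suppose instead that $\nu>n$ or the kernel is squared exponential, that the prior certifies no input direction, and that the drift has been logged on a fine grid. Then, with high probability, the feasible set of any certified and minimally invasive controller converges to the region where no filter was needed. In this same setting with $\nu\le n$, and for a valid CBF, we determine the optimal exponent $3\nu/(2\nu+n)$ of the cumulative infeasibility.

## I. Introduction

### A. Motivation

Castañeda, Choi, Zhang, Tomlin and Sreenath [1] enforce a CBF condition under uncertain drift and uncertain actuation by solving a second-order cone program (SOCP). They characterize its feasibility at a given state for a given dataset. In their experiment, the controller runs until the program fails, the new measurements are added, and the feasible region is seen to grow. They leave open which data are needed for safety, and whether those data can be collected without unsafe inputs.

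The difficulty is circular. A filter may correct the reference input only if it knows the effect of the correction, and it learns that effect only by making corrections. A minimally invasive filter makes none where the reference is clearly safe, and it can certify none where the reference is clearly unsafe. Only a thin layer of states remains for learning, and this layer shrinks as the drift becomes better known. We determine when the layer carries enough information.

### B. Related Work

Feasibility for a fixed uncertainty description is studied in [1], [2]. The closest later works maintain or recover feasibility through dedicated exploration.

- The method of [3] starts from a certified input direction and excites it before the certificate is lost.
- The method of [4] triggers an excitation filter and assumes that the sign of the input gain is known.
- The method of [5] applies optimistic, uncertified inputs when the SOCP fails.

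These works treat a single trajectory, so their guarantees complement ours. They do not determine when such exploration is necessary. Safe Bayesian optimization likewise selects points for the purpose of enlarging the certified set [6]. Saligrama [7] shows that uniform safety can force linear regret when little information is available before a commitment. Our negative result is in that spirit, with a different cause.

Incomplete learning under myopic control goes back at least to [8], and positive results for greedy bandit rules appear in [9]. We borrow the treatment of least-squares estimates as martingales [10], local polynomial reproduction [11], and the counting of samples near a decision boundary used in plug-in classification [12]. To our knowledge, the threshold $\nu=n$ and the argument of Section V-B are new.

### C. Contributions

Under Assumptions 1 and 2 below, we prove three results.

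1. **An obstruction for all minimally invasive filters** (Theorem 1). If $\nu>n$, the drift is finely logged, and the prior certifies no input direction, then no rule for choosing among certified inputs escapes the circularity.
2. **Expansion for all certified controllers** (Theorem 2). If $\nu\le n$ and the confidence level is fixed, uncertainty alone cannot sustain a boundary of the feasible set. No excitation is assumed, and the controller's objective is irrelevant.
3. **A necessary and sufficient condition, with matching rates** (Theorem 3), in the setting of the first result.

Throughout, an input is called safe if it satisfies the true CBF inequality. The obstruction does not cover methods that violate this inequality on purpose inside the safe set.

## II. Background

### A. Control Barrier Functions

Consider $\dot x=f(x)+g(x)u$ on an open ball $\mathcal X\subset\mathbb R^n$, with $u\in\mathcal U=\{u\in\mathbb R^m:|u|\le\bar u\}$. The reference controller is absorbed into $f$, so $u$ is the filter's correction. For a barrier candidate $B$ and an extended class $\mathcal K_\infty$ function $\gamma$, set

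$$a=L_fB+\gamma(B),\qquad b=(L_gB)^T,\qquad \theta=\begin{bmatrix}a\\ b\end{bmatrix},\qquad y=\begin{bmatrix}1\\ u\end{bmatrix}.$$

The CBF inequality [13] is $c(x,u):=\theta(x)^Ty\ge0$. A correction is needed exactly on $\{a<0\}$. The *true margin* is

$$M(x)=\max_{u\in\mathcal U}c(x,u)=a(x)+\bar u|b(x)|.$$

### B. Conventions

The symbol $|S|$ denotes Lebesgue measure, and level sets are taken within $\bar{\mathcal X}$. The constants $K,\kappa>0$ may change between lines. Unless stated otherwise, they depend on the fixed problem data but not on the episode, the dataset or the controller.

## III. Gaussian Process Regression

### A. The Prior

We use the affine dot product kernel of [1].

**Assumption 1.** The components of $\theta$ are independent GPs with smooth means $(a_0,b_0)$, given by the nominal model, and kernels $k_1,\dots,k_{m+1}$. Each kernel is either Matérn with smoothness greater than one or squared exponential.

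Let $\nu\in(1,\infty]$ be the smoothness of the drift kernel $k_1$, where $\nu=\infty$ means squared exponential. Let $D=\operatorname{diag}(k_2(x,x),\dots,k_{m+1}(x,x))$, which does not depend on $x$. Define

$$r=\frac{3\nu}{2\nu+n},\qquad\text{so that}\qquad r\le1\iff\nu\le n .$$

We use the following standard facts [11], [14]. The reproducing kernel Hilbert space (RKHS) of a Matérn kernel of smoothness $\nu$ is $H^{\nu+n/2}(\mathbb R^n)$, with an equivalent norm. For either kernel family and any noninteger $\alpha$ below the smoothness, the RKHS embeds continuously in $C^\alpha$ on each ball. The $C^\alpha$ norm of a sample path on that ball has all moments finite.

### B. The Posterior

A sample is a pair $(x_j,u_j)$ together with $z_j=c(x_j,u_j)+\epsilon_j$, where $\epsilon_j\sim\mathcal N(0,\sigma_n^2)$ is fresh noise and $\sigma_n>0$. Let $\mathcal H_t$ be the history before episode $t=0,1,\dots$. Write $\psi_t=(\hat a_t,\hat b_t)$ for the posterior mean and $C_t(x',x)$ for the posterior covariance. Put

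$$C_t(x)=C_t(x,x),\qquad \sigma_t(x,u)^2=y^TC_t(x)y .$$

Let $H$ be the product of the $m+1$ RKHSs. The kernel $C_t$ reproduces the norm

$$\|\xi\|_t^2=\|\xi\|_H^2+\sigma_n^{-2}\sum_j(\xi(x_j)^Ty_j)^2,$$

where the sum runs over the available samples. Hence, for $w\neq0$,

$$\sqrt{w^TC_t(x)w}=\max_{\|\xi\|_t\le1}\xi(x)^Tw,\qquad\text{attained at }\ \xi=\frac{C_t(\cdot,x)w}{\sqrt{w^TC_t(x)w}} .\tag{1}$$

Every $\xi$ with $\|\xi\|_t\le1$ is bounded by $K$ and $K$-Lipschitz. The same therefore holds for $\sigma_t$ on $\bar{\mathcal X}\times\mathcal U$.

## IV. Safety Controllers and Data Collection

Learning starts from a *log* of at most $N_0$ samples at deterministic pairs in $\mathcal X\times\mathcal U$, where $N_0\ge3$. A *grid log* has $u=0$ at the $N_0$ points of a cubic lattice in $\mathcal X$. Set $\tau_t=N_0+t$ and $\lambda_t=(\log\tau_t)^P$ for a fixed $P\ge1$. We allow deterministic confidence parameters with

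$$0<\underline\beta\le\beta_t\le\beta_t'\le K\lambda_t .$$

The chance constraint of [1] is

$$c_t(x,u):=\psi_t(x)^Ty-\beta_t\sigma_t(x,u)\ge0 .\tag{2}$$

It says exactly that $\mathbb P(c(x,u)<0\mid\mathcal H_t)\le\Phi(-\beta_t)$, where $\Phi$ is the standard normal distribution function. Let $\mathcal U_t(x)$ be the set of $u\in\mathcal U$ that satisfy (2). The *certified margin*, the *mean margin* and the *feasible set* are

$$\mu_t(x)=\max_{u\in\mathcal U}c_t(x,u),\qquad M_t(x)=\hat a_t(x)+\bar u|\hat b_t(x)|,\qquad\mathcal F_t=\{\mu_t\ge0\}.$$

**Definition 1.** A controller is *certified* if it applies only inputs in $\mathcal U_t(x)$ and ends the episode when this set is empty. It is *minimally invasive* if it applies $u=0$ on $\mathcal P_t=\{x:\hat a_t(x)\ge\beta_t'\sigma_t(x,0)\}$.

The *min-norm filter*, which minimizes $|u|$ over $\mathcal U_t(x)$, has both properties. Changing the cost or adding a relaxed Lyapunov constraint, as in [1], keeps it certified.

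We also use the *randomized filter*. It draws $u$ uniformly from $\mathcal U_t(x)$ when

$$0<\mu_t(x)<\min_{u\in\mathcal U}\sigma_t(x,u),$$

and otherwise equals the min-norm filter. It is certified, and it is minimally invasive with $\beta_t'=\beta_t+1$.

**Assumption 2.** Each episode applies at most $T$ inputs and records a sample for each. The model is updated between episodes. Given the earlier records, the decision to continue and the next pair $(x,u)$ are independent of $\theta$. For some $p>0$, the number $n_t(S)$ of samples that episode $t$ records in a Borel set $S\subset\mathcal X$ satisfies

$$p\,|S\cap\mathcal F_t|\le\mathbb E[n_t(S)\mid\mathcal H_t,\theta]\le|S|/p .\tag{3}$$

The independence requirement makes the GP formulas the true posterior. Assumption 2 holds for any plant if each episode starts from a state with density between $p$ and $1/p$ and only its first sample is kept. Condition (3) says nothing about the inputs, and it supplies no data outside $\mathcal F_t$.

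We measure failure by the *cumulative infeasibility*

$$R_N=\sum_{t\le N}|\mathcal X\setminus\mathcal F_t| .$$

"With high probability" (w.h.p.) means with probability tending to one as $N_0\to\infty$, uniformly over the controllers concerned. A claim holds w.h.p. on an event if the probability that the event occurs and the claim fails tends to zero.

**Lemma 1** (Basic estimates). Let Assumptions 1 and 2 hold.

(i) For noninteger $\alpha\in(1,\nu)$, each of $\Lambda:=\|\theta\|_{C^1}+\sup_t\|\psi_t\|_{C^1}$ and $\sup_t\|a-\hat a_t\|_{C^\alpha}$ exceeds $s$ with probability at most $K/s$. Almost surely, $\psi_t$ converges uniformly on $\bar{\mathcal X}$ to a limit $\psi_\infty$.

(ii) For every dataset, $\sigma_t\ge\kappa\tau_t^{-1/2}$.

(iii) The following bounds hold on $\bar{\mathcal X}\times\mathcal U$, almost surely for all large $t$. With a grid log, they hold w.h.p. for all $t$.

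$$|c(x,u)-\psi_t(x)^Ty|\le2\lambda_t\sigma_t(x,u),\tag{4}$$

$$\sigma_t(x,u)\ge\kappa s_t,\qquad s_t:=\tau_t^{-\nu/(2\nu+n)}\quad(\text{if }\nu<\infty).\tag{5}$$

*Proof.* See the Appendix. ∎

In particular, with a grid log and $\beta_t=2\lambda_t$, w.h.p. every certified input in every episode is safe.

## V. Analysis of Long-Run Feasibility

### A. Necessary Condition

The sufficient condition for pointwise feasibility in [1] is $\lambda_\dagger<0$. For the prior at level $\underline\beta$, the number $\lambda_\dagger$ is the least eigenvalue of $\underline\beta^2D-b_0b_0^T$. We consider the opposite case $\lambda_\dagger>0$, in which the prior certifies no input direction:

$$b_0(x)^TD^{-1}b_0(x)<\underline\beta^2\qquad\text{for all }x\in\bar{\mathcal X}.\tag{6}$$

**Theorem 1** (Obstruction). Let Assumptions 1 and 2 and condition (6) hold, with a grid log. Fix $\varepsilon>0$. Let $N_*=\infty$ if $\nu>n$, and $N_*=N_0^{r-\varepsilon}$ if $\nu\le n$. For every certified, minimally invasive controller, w.h.p.

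$$\mathcal F_t\subset\{a\ge-\varepsilon\}\qquad\text{for all }t\le N_*,$$

and the inputs applied in these episodes satisfy $\sum_j|u_j|^2\le\varepsilon$. If $\nu>n$, then w.h.p. also $|\mathcal X\setminus\mathcal F_t|\to|\{a<0\}|$.

*Proof.* See the Appendix. ∎

Informally, if the drift is known to accuracy $s$, corrections occur only in a layer of width about $s$ and have size about $s$. An episode thus yields information of order $s^3$ about $b$. The total is $\sum_t\tau_t^{-r}$, which converges exactly when $\nu>n$. A larger log makes this sum smaller, so better knowledge of the drift leaves less room to learn the actuation.

The obstruction is not specific to the chance constraint (2).

**Corollary 1.** In the setting of Theorem 1, let $T=1$ and draw the initial states independently from a density between $p$ and $1/p$. Consider any nonanticipating, minimally invasive controller, which may decline to act outside $\mathcal P_t$. Suppose that its probability of ever applying an unsafe input is at most $\delta$. Then, with probability at least $1-\delta/\Phi(-\underline\beta)-o(1)$, it acts at no state with $a<-\varepsilon$ in any episode $t\le N_*$.

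*Proof.* The first applied input that violates (2) at level $\underline\beta$ is unsafe with conditional probability at least $\Phi(-\underline\beta)$. Such an input therefore occurs with probability at most $\delta/\Phi(-\underline\beta)$. Modify the controller by switching to the min-norm filter at that moment. The modified controller is certified at level $\underline\beta$. Theorem 1 applies to it, because its proof uses the lower bound in (3) only on $\mathcal P_t$. ∎

### B. Sufficient Condition

Expansion rests on two deterministic facts. The first concerns states where the mean model has a margin but the certificate has almost none. There, the measurement at *every* certified input is correlated with the remaining model error.

**Lemma 2** (Inputs near the feasibility boundary). Let $u\in\mathcal U_t(x)$ and $M_t(x)\ge\rho$, with $0<\rho\le1$. Put $\sigma=\sigma_t(x,u)$ and $q=C_t(x)y/\sigma$. Then

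$$\mu_t(x)\ge\kappa\rho^2\sigma/\beta_t\qquad\text{or}\qquad|q|\ge\kappa\rho/\beta_t .$$

*Proof.* Let $\hat u\in\mathcal U$ attain $M_t(x)$, and set $\hat y=[1\ \hat u^T]^T$ and $w=\hat y-y$. For $s\in[0,1]$, put $u_s=u+s(\hat u-u)\in\mathcal U$. The inequality $\sqrt{\sigma^2+z}\le\sigma+z/(2\sigma)$ gives

$$\sigma_t(x,u_s)\le\sigma+s\,q^Tw+K_1s^2/\sigma,$$

where we choose the constant $K_1$ also larger than $\sup\sigma_t/\underline\beta$. Since $(\psi_t(x)-\beta_tq)^Ty=c_t(x,u)\ge0$,

$$\mu_t(x)\ge c_t(x,u_s)\ge s\,(\psi_t(x)-\beta_tq)^T\hat y-K_1\beta_ts^2/\sigma .$$

Suppose that $\beta_t|q|\sqrt{1+\bar u^2}\le\rho/2$. Then the first term is at least $s\rho/2$. Taking $s=\rho\sigma/(4K_1\beta_t)\le1$ gives $\mu_t(x)\ge\rho^2\sigma/(16K_1\beta_t)$. ∎

The second fact is that such measurements draw on a finite budget. Let $\mathcal X^+$ be the unit neighborhood of $\mathcal X$, and define

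$$G_t(x)=\int_{\mathcal X^+}C_t(x',x)^TC_t(x',x)\,dx' .$$

**Lemma 3** (Variance budget). For $w\ne0$, put $\sigma^2=w^TC_t(x)w$ and $q=C_t(x)w/\sigma$. Then

$$w^TG_t(x)w\ge\kappa\sigma^2|q|^{n+2}.\tag{7}$$

For every sequence of episodes with at most $T$ samples each,

$$\sum_t\ \sum_{j\in\text{episode }t}y_j^TG_t(x_j)y_j\le K .\tag{8}$$

*Proof.* By (1), the function $C_t(\cdot,x)w/\sigma$ is bounded and $K$-Lipschitz, and it equals $q$ at $x$. Its norm is thus at least $|q|/2$ on a ball of radius $\kappa|q|\le1$. This proves (7).

Let $J_t=\int_{\mathcal X^+}\operatorname{tr}C_t(x')\,dx'$. Conditioning on sample $j$ alone lowers $J_t$ by $y_j^TG_t(x_j)y_j/(\sigma_n^2+\sigma_t(x_j,u_j)^2)$. The other samples of the episode lower it further. The inner sum in (8) is therefore at most $KT(J_t-J_{t+1})$, and these terms telescope. ∎

A *seed* is a ball $O\subset\mathcal X$ with $\liminf_t\inf_O\mu_t>0$. Let $M_\infty=\lim_tM_t$. Set $\ell_t=1$ if $\beta_t$ is constant, and $\ell_t=\lambda_t$ otherwise.

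**Theorem 2** (Expansion). Let Assumptions 1 and 2 hold, with $\nu<\infty$ and any log. Consider either

- (a) any certified controller, with $\Omega=\{x\in\mathcal X:M_\infty(x)>0\}$; or
- (b) the randomized filter, with $\Omega=\{x\in\mathcal X:M(x)>0\}$.

Almost surely, every compact subset $S$ of a component of $\Omega$ that contains a seed satisfies

$$\sum_{t\le N}|S\setminus\mathcal F_t|=o\big(N^r\ell_N^{\,n+10}\big).\tag{9}$$

This is $o(N)$ if $\nu<n$, and also if $\nu=n$ and $\beta_t$ is constant.

*Proof.* **Step 1: the budget in integral form.** For $x\in\mathcal F_t$, define $d_t(x)$ as follows. In case (a), it is the minimum of $y^TG_t(x)y$ over $\mathcal U_t(x)$. In case (b), it is the mean of $y^TG_t(x)y$ under the filter's choice of $u$. By (3) and (8),

$$\mathcal D:=\sum_t\int_{\mathcal F_t}d_t(x)\,dx\qquad\text{satisfies}\qquad\mathbb E\,\mathcal D\le K .\tag{10}$$

The rest of the proof is pathwise. Fix a ball $O$ whose closure lies in $\Omega$. For some $\rho\in(0,1]$ and all large $t$, we have $M_t\ge\rho$ on $O$ in case (a), and $M\ge\rho$ on $O$ in case (b). Constants may now depend on $O$, $\rho$ and $\Lambda$. The function $c_t$, and hence $\mu_t$, is $K\ell_t$-Lipschitz.

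**Step 2: the boundary layer is informative.** Let $\omega_t=\kappa s_t/\ell_t$ with $\kappa$ sufficiently small, and let

$$\mathcal L_t=\{x\in O:\omega_t/2\le\mu_t(x)<\omega_t\}.$$

We claim that, for large $t$,

$$d_t\ge\kappa s_t^2\ell_t^{-(n+8)}\qquad\text{on }\mathcal L_t.\tag{11}$$

In case (a), bound (5) excludes the first alternative of Lemma 2 for every certified input. The second alternative and (7) give (11).

In case (b), bound (5) shows that the filter randomizes on $\mathcal L_t$. The convex set $\mathcal U_t(x)$ contains a ball of radius $\varrho=\kappa\omega_t/\ell_t$. By Brunn's concavity principle, each one-dimensional marginal of its uniform law has density at most $m/(2\varrho)$. Thus $\operatorname{Cov}(u)\succeq\kappa\varrho^2I$. Since the first entry of $y$ is one and $u$ is bounded, $\mathbb E[yy^T]\succeq\kappa\varrho^2I$. Applying (7) to a top eigenvector of $C_t(x)$ gives

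$$d_t(x)\ge\kappa\varrho^2\|C_t(x)\|^{(n+4)/2}.$$

It remains to show that $\|C_t(x)\|^{1/2}\ge\kappa/\ell_t$ on $\mathcal L_t$. By (4),

$$\mu_t(x)\ge M(x)-K\lambda_t\|C_t(x)\|^{1/2}.$$

This settles the case $\ell_t=\lambda_t$ as soon as $\omega_t\le\rho/2$.

For constant $\beta_t$, we remove the logarithm at the price of a random constant. The equicontinuous matrices $C_t(x)$ decrease to a limit $C_\infty(x)$. Given the whole history, the continuous field $\theta-\psi_\infty$ has second moment at most $\operatorname{tr}C_\infty$. It therefore vanishes almost surely on a countable dense subset of $\{C_\infty=0\}$, and hence on that entire set. Suppose that $t_k\to\infty$, $x_k\in\mathcal L_{t_k}$, $x_k\to x$ and $C_{t_k}(x_k)\to0$. Then $C_\infty(x)=0$, so $\mu_{t_k}(x_k)\to M(x)\ge\rho$. This contradicts $\omega_t\to0$, and (11) follows.

**Step 3: a thin layer cannot separate two large sets.** Let $\mathcal A_t=\{\mu_t\ge\omega_t/2\}\subset\mathcal F_t$ and $\varphi=\min\{1,(2\mu_t/\omega_t-1)_+\}$. On $O$, this function vanishes outside $\mathcal A_t$ and equals one on $\mathcal A_t\setminus\mathcal L_t$. The $L^1$ Poincaré inequality gives

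$$|O\setminus\mathcal A_t|\,\big(|O\cap\mathcal A_t|-|\mathcal L_t|\big)\le\int_O\!\int_O|\varphi(x)-\varphi(x')|\,dx\,dx'\le K\int_O|\nabla\varphi|\le\frac{K\ell_t}{\omega_t}|\mathcal L_t| .$$

Put $w_t=\tau_t^{-r}\ell_t^{-(n+10)}$. Since $s_t^3=\tau_t^{-r}$, inequality (11) yields

$$w_t\,|O\cap\mathcal A_t|\,|O\setminus\mathcal A_t|\le K\int_{\mathcal F_t}d_t .\tag{12}$$

By (10), the left side is summable in $t$.

**Step 4: propagation.** Call a ball $O'$ *filled* if $\sum_tw_t|O'\setminus\mathcal A_t|<\infty$. A seed is filled. If $O'$ is filled and overlaps $O$, then

$$|O\cap O'|\,|O\setminus\mathcal A_t|\le|O\cap\mathcal A_t|\,|O\setminus\mathcal A_t|+|O|\,|O'\setminus\mathcal A_t| ,$$

so $O$ is filled by (12). Connectedness and compactness give a finite cover of $S$ by filled balls. Hence $\sum_tw_t|S\setminus\mathcal F_t|<\infty$, and Kronecker's lemma gives (9). ∎

**Remark 1.** The inequality $M_t(x)>0$ says only that some input is more likely safe than unsafe. Part (a) shows that, on seeded components, the controller's own data raise this to any fixed confidence level.

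The region $\Omega$ in part (a) can be controlled in advance. For a continuous feedback $\pi:\bar{\mathcal X}\to\mathcal U$, let $Z=\min_xc(x,\pi(x))$, and let $v$ be the largest prior variance of $c(x,\pi(x))$. Then $\min_xM_\infty\ge\mathbb E[Z\mid\mathcal H_\infty]$. If $\mathbb EZ>0$, Jensen's inequality and Gaussian concentration give

$$\mathbb P(\Omega\ne\mathcal X)\le\inf_{s>0}\mathbb Ee^{-sZ}\le e^{-(\mathbb EZ)^2/(2v)},$$

regardless of $\beta_t$.

### C. Necessary and Sufficient Condition

Let $\mathcal V$ be the event that $M>0$ on $\bar{\mathcal X}$ and $a$ takes both signs. On $\mathcal V$, the CBF is valid for the true plant, and the reference is safe at some states and unsafe at others. This event has positive probability, because the prior has full support in the continuous functions on $\bar{\mathcal X}$.

**Theorem 3** (Sharp threshold and rate). Let Assumptions 1 and 2 and condition (6) hold, with a grid log, $\beta_t\equiv\underline\beta$ and $\beta_t'\ge\underline\beta+1$. A certified, minimally invasive controller that achieves $R_N=o(N)$ w.h.p. on $\mathcal V$ exists **if and only if $\nu\le n$**.

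More precisely, for each $\varepsilon>0$, the following hold w.h.p. on $\mathcal V$.

1. If $\nu\le n$, the randomized filter satisfies $R_N\le(N_0+N)^{r+\varepsilon}$ for all $N$, and $R_N=o(N^r)$ as $N\to\infty$.
2. If $\nu\le n$, every certified, minimally invasive controller satisfies $R_{N_0}\ge N_0^{r-\varepsilon}$.
3. If $\nu>n$, every such controller satisfies $R_N/N\to|\{a<0\}|>0$.

*Proof.* See the Appendix. ∎

The upper bound in (3) matters for the obstruction, since it prevents samples from being placed exactly on the feasibility boundary. If they can be placed there, smoothness is no obstacle.

**Proposition 1** (Sampling at the boundary). Fix $\beta_t\equiv\beta$ and $\rho\in(0,1]$. Use the kernels of Assumption 1, with arbitrary states and measurements and at most $T$ samples per episode. Let $\mathcal T$ be the set of episodes that record a certified input at a state with $\mu_t=0$ and $M_t\ge\rho$. Then

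$$\sum_{t\in\mathcal T}\frac1{N_0+t}\le K(\beta/\rho)^{n+2}.$$

*Proof.* At such a sample, Lemma 2 gives $|q|\ge\kappa\rho/\beta$, and Lemma 1(ii) gives $\sigma^2\ge\kappa/\tau_t$. Now apply (7) and (8). ∎

Consider the episodic procedure of [1], and suppose that each failed rollout records a sample at the moment its certified margin reaches zero. Since the harmonic series diverges, after finitely many episodes a rollout either succeeds, cannot start, or stops where the mean margin is below $\rho$.

## VI. Example

The adaptive cruise control model of [1] has $n=2$. In the setting of Theorem 3, the usual kernels fall on different sides of the threshold.

| Drift kernel | $r$ | Outcome, w.h.p. on $\mathcal V$ |
|---|---|---|
| Matérn $3/2$ | $9/10$ | The randomized filter has $R_N=o(N^{9/10})$. |
| Matérn $5/2$ | $15/14$ | Every certified, minimally invasive filter stalls at $\{a=0\}$. |
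| Squared exponential | $3/2$ | Every certified, minimally invasive filter stalls at $\{a=0\}$. |

These entries follow from the theorem and are not simulations. They do not conflict with the experiment in [1], whose first rollout is uncertified and whose Lyapunov constraint varies the input away from the safety boundary.

## VII. Conclusion

For a plant drawn from the prior and episodes satisfying Assumption 2, we determined when a safety filter can learn its actuation from the corrections it is permitted to make. At a fixed confidence level and for $\nu\le n$, a persistent feasibility boundary caused by uncertainty would consume more variance than the prior contains. For $\nu>n$, under condition (6) and with a fine log of the drift, the boundary persists. The designer must then intervene when the reference is clearly safe, accept uncertified inputs, or concentrate the samples at the boundary.

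We have not treated a single uninterrupted trajectory, or the case $\nu=n$ with growing $\beta_t$. Whether the same threshold holds for each fixed plant of bounded RKHS norm, the model used in [1], remains open.

## Appendix

We use the following Chernoff bounds. Let $Z_i\in[0,T]$ be adapted, and let $\bar Z$ be the sum of their conditional means. For deterministic $A>0$,

$$\mathbb P\Big(\sum Z_i\ge eA,\ \bar Z\le A\Big)\le e^{-A/T},\qquad\mathbb P\Big(\sum Z_i\le A/2,\ \bar Z\ge A\Big)\le e^{-A/(8T)}.\tag{13}$$

Both follow from the conditional form of $\mathbb Ee^{\pm Z/T}\le\exp((e^{\pm1}-1)\mathbb EZ/T)$.

### Proof of Lemma 1

(i) In each of the norms involved, $\|\psi_t\|\le\mathbb E[\|\theta\|\mid\mathcal H_t]$, and likewise for the first component. Doob's inequality gives the tail bounds. Martingale convergence on a countable dense set, together with equicontinuity, gives uniform convergence.

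(ii) Use $\xi=(k_1(\cdot,x),0)$ in (1). It satisfies $\|\xi\|_t^2\le K\tau_t$ and $\xi(x)^Ty=k_1(x,x)$.

(iii) For (4), we discretize as in [15]. Take a net of $\bar{\mathcal X}\times\mathcal U$ with mesh $1/\tau_t$. Given $\mathcal H_t$, the normalized error at each net point is standard normal. So all these errors are at most $\log\tau_t$, except with probability $K\tau_t^{n+m}e^{-(\log\tau_t)^2/2}$. This is summable in $t$, and the sum tends to zero as $N_0\to\infty$. Leaving the net adds at most $K(\Lambda+\log\tau_t)/\tau_t$. By (ii), this is below $\lambda_t\sigma_t$ once $\tau_t$ is large and $\Lambda\le\tau_t^{1/4}$.

For (5), let $h=\tau_t^{-1/(2\nu+n)}$. By (3) and (13), every lattice cube of side $h$ contains at most $K\tau_th^n=Kh^{-2\nu}$ episode samples, except with probability $Kh^{-n}\exp(-\kappa h^{-2\nu})$. This is again summable, with a sum tending to zero. The log obeys the same count for large $t$, and a grid log obeys it for all $t$.

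Let $\chi$ be a smooth bump supported in the unit ball, with $\chi(0)=1$. Then $\xi=(\chi((\cdot-x)/h),0)$ satisfies $\|\xi\|_t^2\le Kh^{-2\nu}$ and $\xi(x)^Ty=1$. Formula (1) gives $\sigma_t\ge\kappa h^\nu$. ∎

### Learning the drift

Fix a noninteger $\alpha\in(1,\nu)$ and put $\bar s_t=\tau_t^{-\alpha/(2\alpha+n)}$. Fix $\kappa_0\in(0,1/4]$. A set $A\subset\bar{\mathcal X}$, which may depend on $\theta$, has the *cone property* if the following holds for every $x\in A$ and $h\le\kappa_0$. The points of $A\cap\mathcal X$ within distance $h$ of $x$ include a ball of radius $\kappa_0h$ on which $a\ge\kappa_0h$.

**Lemma 4.** With a sufficiently large grid log, $\sigma_0(x,0)\le K\bar s_0$ on $\bar{\mathcal X}$. If the controller is minimally invasive, then w.h.p. on the event that $A$ has the cone property,

$$\sigma_t(x,0)\le K\bar s_t\qquad\text{for all }x\in A\text{ and all }t.$$

Here $K$ also depends on $\alpha$ and $\kappa_0$.

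*Proof.* We begin with a deterministic estimate. Let $h=N^{-1/(2\alpha+n)}$, and let $O$ be a ball of radius $\kappa_0h$ inside the $h$-neighborhood of $x$. Suppose that every ball of radius $\kappa_1h$ in $O$ contains at least $\kappa_2Nh^n$ samples with $u=0$. We claim that $\sigma_t(x,0)\le Kh^\alpha$ if $\kappa_1$ is small in terms of $\kappa_0$, $\alpha$ and $n$.

Let $\|\xi\|_t\le1$. Each small ball contains a sample at which $|\xi_1|\le K(Nh^n)^{-1/2}=Kh^\alpha$. The Taylor polynomial $Q$ of $\xi_1$ at $x$, of degree $\lfloor\alpha\rfloor$, is within $Kh^\alpha$ of $\xi_1$ on the $h$-neighborhood of $x$. By scaling and equivalence of norms on polynomials, $|Q|+h|\nabla Q|\le K_2\sup_O|Q|$ on that neighborhood, where $K_2$ depends only on $\kappa_0,\alpha,n$. Every point of $O$ is within $2\kappa_1h$ of a selected sample. Hence

$$\sup_O|Q|\le Kh^\alpha+2\kappa_1K_2\sup_O|Q| .$$

For $\kappa_1\le\min\{\kappa_0/2,\,1/(4K_2)\}$, this gives $|\xi_1(x)|=|Q(x)|\le Kh^\alpha$. The claim follows from (1).

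The grid log meets the hypothesis of the claim at every $x\in\bar{\mathcal X}$ with $N=N_0$. This proves the first assertion.

For the second, let $N_j=2^jN_0$ and $h_j=N_j^{-1/(2\alpha+n)}$. Stage $j$ consists of the episodes with $N_j\le\tau_t<N_{j+1}$. Consider lattice cubes $S$ of diameter $\kappa_1h_{j+1}$. By (3) and (13), w.h.p. the following holds for all $j$: every such cube that lies in $\mathcal P_t$ throughout stage $j$ receives at least $pN_j|S|/2$ samples in that stage. Indeed, the total failure probability is at most $\sum_jKh_j^{-n}\exp(-\kappa h_j^{-2\alpha})$. All these samples have $u=0$.

Assume that $\sigma_t(\cdot,0)\le Kh_j^\alpha$ on $A$ at the start of stage $j$. By (4), throughout that stage every $x\in A$ with $a(x)\ge\kappa_0h_{j+1}$ satisfies

$$\hat a_t(x)-\beta_t'\sigma_t(x,0)\ge\kappa_0h_{j+1}-K\lambda_th_j^\alpha\ge0,$$

because $\alpha>1$ and $N_0$ is large. The balls supplied by the cone property at scale $h_{j+1}$ thus lie in $\mathcal P_t$ throughout the stage. The claim now applies with $N=N_{j+1}$. Its constant is determined by $\kappa_0,\kappa_1,\kappa_2$, so it does not grow with $j$. Induction completes the proof. ∎

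### Proof of Theorem 1

If $\nu>n$, choose $\alpha\in(n,\nu)$. Otherwise choose $\alpha$ with $3\alpha/(2\alpha+n)>r-\varepsilon$. In both cases,

$$\sum_{t\le N_*}\lambda_t^6\bar s_t^3\le KN_0^{-\kappa}.\tag{14}$$

**Step 1: the drift is well known wherever it is predicted to be safe.** We show that, w.h.p., for all $t\le N_*$,

$$\hat a_t(x)\ge0\quad\Longrightarrow\quad\sigma_t(x,0)\le K\lambda_t\bar s_t .\tag{15}$$

If $\nu\le n$, then $\tau_t\le2N_0$, and (15) follows from the first assertion of Lemma 4.

Let $\nu>n$. Almost surely, zero is a regular value of $a$ and of its restriction to $\partial\mathcal X$. This follows from Bulinskaya's lemma [16, Props. 1.20 and 6.11], which we use in two forms.

- A $C^1$ process on an interval with bounded marginal densities almost surely has no critical zero. This covers $n=1$.
- A $C^1$ field from $\mathbb R^d$ to $\mathbb R^{d+1}$ with locally bounded marginal densities almost surely has no zero. For $n\ge2$ we have $a\in C^2$, and we apply this to $(a,\nabla a)$ and to its analogue in charts of $\partial\mathcal X$.

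At each zero of $a$ in $\bar{\mathcal X}$, some direction therefore increases $a$ strictly and points strictly into $\mathcal X$. Let $A=\{a\ge0\}$. By compactness, there is a $\kappa_0(\theta)>0$ for which one of two cases holds. Either $a\le-\kappa_0$ everywhere, or $A$ has the cone property and

$$\operatorname{dist}(x,A)\le|a(x)|/\kappa_0\qquad\text{whenever }a(x)<0 .$$

It suffices to treat the plants that admit a fixed $\kappa_0$, since their probability tends to one as $\kappa_0\to0$. Constants may depend on $\kappa_0$.

By (4) and Lemma 4, $\|a-\hat a_0\|_\infty\to0$ in probability. Its second moment is bounded, so it also converges in $L^1$. Since $\hat a_t-\hat a_0=\mathbb E[a-\hat a_0\mid\mathcal H_t]$, Doob's inequality gives $\sup_t\|a-\hat a_t\|_\infty\to0$ in probability. Interpolating with the $C^\alpha$ bound of Lemma 1(i), we obtain w.h.p.

$$\sup_t\|a-\hat a_t\|_{C^1}\le\kappa_0/2 .$$

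If $a\le-\kappa_0$ everywhere, (15) is now vacuous. Otherwise Lemma 4 gives (15) on $A$. It remains to consider $\hat a_t(x)\ge0>a(x)$. Let $x'\in A$ be nearest to $x$. By (4) and Lemma 4,

$$|a(x)|\le(\hat a_t-a)(x)\le|(\hat a_t-a)(x')|+\tfrac{\kappa_0}2|x-x'|\le K\lambda_t\bar s_t+\tfrac12|a(x)| .$$

Thus $|x-x'|\le K\lambda_t\bar s_t$, and (15) follows because $\sigma_t$ is Lipschitz.

**Step 2: small corrections reveal little about $b$.** Let $E_t=\sum|u_j|^2$, summed over the samples recorded before episode $t$. In (1), take

$$\xi=\big(0,\,k_2(\cdot,x)u^{(1)},\dots,k_{m+1}(\cdot,x)u^{(m)}\big),$$

where $u^{(i)}$ are the entries of $u$. Then $\xi(x)^Ty=u^TDu$ and $\|\xi\|_t^2\le(1+KE_t)u^TDu$. Hence

$$\sigma_t(x,u)^2\ge\frac{u^TDu}{1+KE_t}.\tag{16}$$

The same test function shows that the posterior covariance of $b(x)$ is at least $D/(1+KE_t)$. Both bounds also hold after each individual sample.

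Let $\eta=1/\log N_0$. Reveal the samples one at a time, with each pair $(x_j,u_j)$ revealed before its measurement. Stop before the first measurement whose input would raise the accumulated energy above $\eta$. For fixed $x$, the stopped posterior mean of $b(x)-b_0(x)$ is a martingale. Its second moment equals the expected reduction in variance, which is at most $K\eta$. Doob's inequality on a finite net, together with Lemma 1(i), gives

$$\sup\{\|\hat b_t-b_0\|_\infty:E_t\le\eta\}\to0\quad\text{in probability}.$$

Combine this with (6) and (16). W.h.p., whenever $E_t\le\eta$, we have $\beta_t\sigma_t(x,u)-\hat b_t(x)^Tu\ge\kappa|u|$ for all $x$ and $u$. Consequently,

$$E_t\le\eta,\quad u\in\mathcal U_t(x)\quad\Longrightarrow\quad\hat a_t(x)\ge\kappa|u| .\tag{17}$$

**Step 3: the corrections stay small.** Suppose that $t\le N_*$ and $E_t\le\eta$, and that episode $t$ applies $u\ne0$ at $x$. By (17), minimal invasiveness and (15),

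$$\kappa|u|\le\hat a_t(x)<\beta_t'\sigma_t(x,0)\le K\lambda_t^2\bar s_t .$$

Using (4) as well, both $|u|$ and $|a(x)|$ are at most $e_t:=K\lambda_t^2\bar s_t$. Define

$$Z=\sum_{t\le N_*}e_t^2\,n_t(\{|a|\le e_t\}).$$

The Gaussian variable $a(x)$ has bounded density, so $\mathbb E|\{|a|\le e_t\}|\le Ke_t$. By (3) and (14), $\mathbb EZ\le KN_0^{-\kappa}$. Hence $Z\le\eta$ w.h.p.

Starting from $E_0=0$, induction gives $E_{t+1}\le Z\le\eta$ for every $t\le N_*$. Then (17), (15) and (4) give

$$\mathcal F_t\subset\{\hat a_t\ge0\}\subset\{a\ge-e_t\}.$$

Since $\eta\to0$ and $\sup_te_t\to0$ as $N_0\to\infty$, the first two conclusions follow.

If $\nu>n$, Lemma 4 and (4) also give $\{a\ge e_t\}\subset\mathcal F_t$. We have $e_t\to0$ as $t\to\infty$, and $|\{a=0\}|=0$ almost surely. Therefore $|\mathcal X\setminus\mathcal F_t|\to|\{a<0\}|$. ∎

### Proof of Theorem 3

Part 3 follows from Theorem 1.

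For part 2, on $\mathcal V$ we have $|\{a<-\varepsilon'\}|\ge\varepsilon'$ for all sufficiently small $\varepsilon'$. Apply Theorem 1 with a fixed $\varepsilon'\le\varepsilon/2$. On the plants satisfying this inequality, w.h.p. $R_{N_0}\ge\varepsilon'N_0^{r-\varepsilon'}\ge N_0^{r-\varepsilon}$. Now let $\varepsilon'\to0$.

For part 1, discard plants of arbitrarily small probability. We may then fix $\rho>0$ such that $M\ge\rho$ on $\bar{\mathcal X}$, and $a\ge\rho$ on some closed ball $A\subset\mathcal X$ of radius $\rho$. This ball has the cone property for a suitable $\kappa_0$. By Lemma 4 and (4), w.h.p. $\mu_t\ge\rho/2$ on $A$ for all $t$. Thus $A$ is a seed, and $A\subset\mathcal A_t$ for all $t$ when $N_0$ is large.

The derivation of (12) in case (b) applies with $O=\mathcal X$, because $M\ge\rho$ on $\bar{\mathcal X}$. With $\ell_t=1$, it gives $\sum_t\tau_t^{-r}|\mathcal X\setminus\mathcal F_t|<\infty$. Kronecker's lemma yields $R_N=o(N^r)$, which is $o(N)$ since $r\le1$.

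The same derivation is also valid with $\ell_t=\lambda_t$. It then uses only (4), (5) and $\omega_t\le\rho/2$, which hold w.h.p. for all $t\ge0$, and its constant depends only on $\rho$ and $\Lambda$. Summing (12) gives

$$R_N\le K(\rho,\Lambda)\,\mathcal D\,\tau_N^r\lambda_N^{n+10}\qquad\text{for all }N .$$

By Lemma 1(i) and (10), $\Lambda$ and $\mathcal D$ are bounded in probability, uniformly in $N_0$. The right side is therefore w.h.p. at most $\tau_N^{r+\varepsilon}$ for all $N$.

Parts 1 and 3 together give the stated equivalence. ∎
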